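# AN AFFINE INVARIANT RESIDUAL THEOREM FOR NEWTON'S METHOD APPLIED TO POLYNOMIAL EQUATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Yamamoto [10] made Ostrowski's convergence theorem affine invariant, but kept the non-invariant hypothesis for the residual estimate. We show that, for $N$ polynomial equations of degree at most $d$, this estimate survives under the invariant hypothesis in every norm, up to a constant and a delay depending only on $N$ and $d$. We also study the worst-case number of preceding residuals needed for a reduction by the factor $1/4$. For $N,d\ge2$ it is $\log_2(1/\varphi)+O_{N,d}(1)$ as Ostrowski's parameter $\varphi$ tends to zero. For fixed $\varphi>0$ and $d\ge 2$ it lies between towers of exponentials whose heights are linear and polynomial in $N$.

AMS(MOS) Subject Classifications: 65H10, 65J15, 13P10

Key Words: Newton's method, Ostrowski's theorem, affine invariance, residual estimates, chains of ideals

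## SIGNIFICANCE AND EXPLANATION

Replacing a system of equations by independent linear combinations of them leaves Newton's iterates unchanged, but can destroy the decrease of the residual. For polynomial systems satisfying a Kantorovich condition with a given margin, we prove that the damage lasts a bounded number of steps, however badly the combinations are chosen. The bound is small for two quadratic equations. For 34 quadratic equations it is at least $2^{36}-1$.

## 1. Introduction

Ostrowski [9] showed that, under his convergence conditions, every Newton step reduces $\|F(x_n)\|$ at least by the factor $1/4$, and he gave the rate in terms of a parameter $\varphi\ge0$. Yamamoto [10] replaced these conditions by weaker ones which are affine invariant in the sense of Deuflhard-Heindl [3]. He recovered the bounds for the errors and the steps from them, but derived the residual estimate [10; (4.1)] under Ostrowski's original conditions. We ask what remains of that estimate under the invariant conditions.

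It is well known that the decrease of the residual in one step is not affine invariant. The usual remedies are to change the test, to impose a hypothesis tied to the residual norm (see Deuflhard [2] for both), or to accept a condition number in the estimate. Another idea, due to Grippo-Lampariello-Lucidi [5], is to compare with the largest of several preceding values. We know of no published bound for the number of values needed which is independent of the scaling of the equations.

Let $M(N,d,\varphi)$ be this number in the worst case, for $N\ge2$ equations of degree at most $d\ge2$; it is defined precisely in §2. Put $\operatorname{tow}(0)=1$ and $\operatorname{tow}(r+1)=2^{\operatorname{tow}(r)}$. We shall prove for $\varphi>0$ that

$$\max\Big\{\log_2\frac1\varphi,\ \operatorname{tow}\Big(\Big\lfloor\frac{N+6}{10}\Big\rfloor\Big)-1\Big\}\le M(N,d,\varphi)\le\log_2^+\frac1\varphi+\operatorname{tow}\Big(2N\binom{N+d}{d}+c_0\Big),\tag{1.1}$$

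where $c_0$ is an absolute constant. The upper bound covers every such system and every starting point satisfying Yamamoto's conditions.

The theorems of Yamamoto and Ostrowski and three lemmas are given in §2. In §3 we prove the invariant residual estimate, the bounds (1.1), and an estimate with small constants for $N=d=2$. In §4 we discuss the limits of these results.

## 2. Preliminaries

Let $X$ and $Y$ be real Banach spaces, let $F:X\to Y$ be Fréchet differentiable, and consider

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n),\quad n\ge0.\tag{2.1}$$

Suppose that $F'(x_0)$ is invertible and $F(x_0)\ne0$. Let $\varphi\ge0$ and $\eta=\|x_1-x_0\|$. Denote by $L$ the segment $[x_0,x_1]$ and by $\bar S$ the closed ball with centre $x_1$ and radius $e^{-\varphi}\eta$. Yamamoto's hypothesis is

$$\begin{gathered}\|F'(x_0)^{-1}(F'(x)-F'(y))\|\le K\|x-y\|\quad\text{for }x,y\in L\text{ and for }x,y\in\bar S,\\(1+\cosh\varphi)K\eta\le1.\end{gathered}\tag{$A_\varphi$}$$

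By enlarging $K$, we always arrange that $(1+\cosh\varphi)K\eta=1$. Put $B_0=1$, $\eta_0=\eta$ and

$$h_n=KB_n\eta_n,\quad\lambda_n=\frac{h_n}{2(1-h_n)},\quad B_{n+1}=\frac{B_n}{1-h_n},\quad\eta_{n+1}=\lambda_n\eta_n,\quad\omega_n=\frac{\eta_n}{\eta B_n}.$$

Then $h_{n+1}=2\lambda_n^2$, and induction gives

$$h_n=\frac1{1+\cosh2^n\varphi},\quad\lambda_n=\frac1{2\cosh2^n\varphi},\quad\frac{\omega_{n+1}}{\omega_n}=\frac{h_n}2\le\min\Big\{\frac14,\ e^{-2^n\varphi}\Big\}.\tag{2.2}$$

Thus $\omega_n=(\sinh\frac\varphi2/\sinh2^{n-1}\varphi)^2$ if $\varphi>0$, and $\omega_n=4^{-n}$ if $\varphi=0$.

**Theorem 2.1** (Yamamoto [10; Lemmas 2.1, 2.2 and (3.7)]). Under $(A_\varphi)$, the iterates (2.1) exist and converge to a zero of $F$, and

$$\|x_{n+1}-x_n\|\le\eta_n,\qquad\|F'(x_n)^{-1}F'(x_0)\|\le B_n,\qquad\sum_{n\ge1}\eta_n\le e^{-\varphi}\eta.$$

**Theorem 2.2** (Ostrowski [9; Theorem 38.2]; see [10; §4]). Let $F'$ have the Lipschitz constant $\bar K$ on $L$ and on $\bar S$, where $(1+\cosh\varphi)\bar K\|F(x_0)\|\,\|F'(x_0)^{-1}\|^2=1$. Then the sequence $\|F(x_n)\|/\omega_n$ is nonincreasing.

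Under $(A_\varphi)$, Theorem 2.2 applies to $F'(x_0)^{-1}F$ and yields

$$\frac{\|F(x_{n+m})\|}{\omega_{n+m}}\le\kappa\,\frac{\|F(x_n)\|}{\omega_n},\qquad\kappa=\|F'(x_0)\|\,\|F'(x_0)^{-1}\|.\tag{2.3}$$

However, $(A_\varphi)$ does not involve the norm of $Y$, and so gives no control of $\kappa$.

**Definition.** The *delay* of a Newton sequence is the least integer $M\ge1$ such that

$$p(F(x_{n+M}))\le\frac14\max_{0\le j<M}p(F(x_{n+j}))\tag{2.4}$$

for all $n\ge0$ and all continuous seminorms $p$ on $Y$. It is infinite if there is no such integer. We denote by $M(N,d,\varphi)$ the supremum of the delays over all $X,Y$ of dimension $N$, all polynomial maps $F$ of degree at most $d$, and all $x_0$ satisfying $(A_\varphi)$.

If $M$ has the property (2.4), so does every larger integer. By the Hahn-Banach theorem it suffices to test $p=|y^*|$ with $y^*\in Y^*$. In finite dimensions these seminorms are limits of norms $\|A\,\cdot\,\|$ with $A$ invertible. Hence it is equivalent to require (2.4) in one fixed norm for all rescaled systems $AF$.

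Finally, $M(N,d,\varphi)$ is nondecreasing in $d$ and $N$. For the latter, pass to the map $(x,t)\mapsto(F(x),t)$, the norm $\|x\|+|t|$ and the starting point $(x_0,0)$.

The first lemma is algebraic. Bounds of this type, and the method of descending on dimension while counting multiplicities, are due to Novikov-Yakovenko [8], who assume that the map preserves dimensions. Our map will not do so. For the related zeroness problem with arbitrary maps, [1] reports an Ackermannian bound. We therefore give a proof.

We use the theorem of Dubé [4]: an ideal generated in degree at most $\Delta$ in $s$ variables has, for every monomial order, a Gröbner basis of degree at most $2(\Delta^2/2+\Delta)^{2^{s-1}}$.

**Lemma 2.1.** Let $k\ge2$ and $R=\mathbb Q[z_1,\dots,z_k]$. Let $g\in R$ and $T\in R^k$ have degree at most $k$, and put $g_n=g\circ T^n$. Then $g_m$ lies in the ideal $(g_0,\dots,g_{m-1})$ for $m=\operatorname{tow}(2k+3)$.

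*Proof.* For an ideal $\mathfrak a$, let $\dim\mathfrak a$ be the Krull dimension of $R/\mathfrak a$, with $\dim(1)=-1$. For a proper ideal this is the largest number of algebraically independent elements of $R/\mathfrak a$. Put

$$\sigma a=a\circ T,\qquad I_n=(g_0,\dots,g_{n-1}),\qquad J_i=\sigma^{-i}I_i=\{a:\sigma^ia\in I_i\},$$

$$e(i,n)=\dim\big((J_i+I_n):g_n\big),\qquad e(i)=\max_{n\ge0}e(i,n).$$

Here $I_0=0$ and $\sigma I_n\subseteq I_{n+1}$. The ideal $J_i$ is obtained by eliminating $y$ from the ideal $(g_0(y),\dots,g_{i-1}(y),z-T^i(y))$ in $2k$ variables. By Dubé's theorem for a block order, $J_i$ has a Gröbner basis for a graded order of degree at most $D_i=2k^{(i+1)4^k}$. Put $\mu_i=(D_i+1)^k$.

(a) *If $e(i)\ge0$, then $e(i,n)=e(i)$ for at most $\mu_i$ values of $n$.*

Let $E_n$ be the set of leading monomials of $J_i+I_n$. The number of monomials of degree at most $t$ in $E_{n+1}\setminus E_n$ is the Hilbert function of the module

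$$(J_i+I_{n+1})/(J_i+I_n)\cong R/\big((J_i+I_n):g_n\big),$$

filtered by degree. Hence it has exact order $t^{e(i,n)}$, or vanishes if $e(i,n)=-1$.

Divide the monomials $z^\alpha$ into $\mu_i$ classes according to the numbers $\min(\alpha_j,D_i)$, $1\le j\le k$. The exponents in a class form a translate of some $\mathbb N^s$; call $s$ its rank. Each class is contained in $E_0$ or disjoint from it. If $E_n$ meets a class of rank $s$, then it contains all but $o(t^s)$ of the monomials of degree at most $t$ in that class, whose total number has order $t^s$.

It follows that a class first met by $E_{n+1}$ has rank at most $e(i,n)\le e(i)$. Consequently, if $E_{n+1}$ meets no new class, then $E_{n+1}\setminus E_n$ has only $o(t^{e(i)})$ monomials of degree at most $t$, and $e(i,n)<e(i)$. This proves (a).

(b) *If $e(i)\ge0$ and $i'=i+\mu_i$, then $e(i')<e(i)$.*

Suppose that $e(i',n)\ge e(i)$ for some $n$, and put $\mathfrak c_s=I_s:g_s$. Since $\mathfrak c_sI_{s+1}\subseteq I_s$, we have $\mathfrak c_{i'}\cdots\mathfrak c_{i'+n}\,g_{i'+n}\subseteq I_{i'}$. Therefore

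$$\prod_{s=i'}^{i'+n}\sigma^{-i'}\mathfrak c_s\subseteq J_{i'}:g_n\subseteq(J_{i'}+I_n):g_n,$$

so that $\dim\sigma^{-i'}\mathfrak c_s\ge e(i)$ for some $s\ge i'$.

Let $i\le l\le i'$. The map $\sigma^{i'-l}$ embeds $R/\sigma^{-i'}\mathfrak c_s$ in $R/\sigma^{-l}\mathfrak c_s$, whence $\dim\sigma^{-l}\mathfrak c_s\ge e(i)$. Moreover $\sigma^l(J_i+I_{s-l})\subseteq I_s$, which gives

$$(J_i+I_{s-l}):g_{s-l}\subseteq\sigma^{-l}\mathfrak c_s.$$

Thus $e(i,s-l)\ge e(i)$ for $\mu_i+1$ values of $l$, contrary to (a). This proves (b).

Now put $i_0=0$ and $i_{r+1}=i_r+\mu_{i_r}$. Since $e(0)\le k$, (b) gives $e(i_r)=-1$ for some $r\le k+1$. Then $g_0\in J_{i_r}$, that is, $g_{i_r}\in I_{i_r}$. Applying $\sigma$, we get $g_m\in I_m$ for all $m\ge i_r$.

To estimate $i_r$, put $\beta=3k4^k\log_2k$. Then $\mu_i\le2^{2\beta(i+1)/3}$, and so $i_{r+1}+1\le2^{\beta(i_r+1)}$. The numbers $y_r=2\beta(i_r+1)$ therefore satisfy $y_{r+1}\le2^{y_r}$ and $y_0\le2^{3k+4}\le\operatorname{tow}(k+2)$. Hence $i_r\le\operatorname{tow}(2k+3)$. Q.E.D.

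The next lemma shows that Newton's method reproduces any homogeneous quadratic iteration exactly.

**Lemma 2.2.** Let $Q:\mathbb R^s\to\mathbb R^s$ be homogeneous quadratic, let $a_{n+1}=Q(a_n)$, and put

$$F(a,b)=(a+Q(b),\ b+Q(a)),\qquad x_0=(a_0,0).$$

For even $n$ we have $x_n=(a_n,0)$ and $F(x_n)=(a_n,a_{n+1})$. For odd $n$ the two components are interchanged.

*Proof.* The derivative $F'(a,0)(u,v)=(u,\ v+Q'(a)u)$ is invertible. Since $Q'(a)a=2Q(a)$, it sends $(-a,Q(a))$ to $-F(a,0)$. Hence the Newton step from $(a,0)$ leads to $(0,Q(a))$. The rest follows by symmetry. Q.E.D.

**Lemma 2.3.** Let $P_0=2$ and $P_{r+1}=P_r2^{P_r-1}$. For each $r\ge0$ there is a polynomial map of $\mathbb R^{5r+1}$ into itself, of degree at most two, with an orbit $\{z(n)\}_{n\in\mathbb Z}$ whose last coordinate $c(n)$ is the indicator function of a residue class modulo $P_r$.

*Proof.* For $r=0$ take $c\mapsto1-c$. Suppose the orbit constructed for $P=P_r$, and shift $n$ so that $c$ is the indicator of $P\mathbb Z$. We add five coordinates.

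The first two are $u(n)=\cos(2\pi n/P_{r+1})$ and $v(n)=\sin(2\pi n/P_{r+1})$, which evolve by a rotation. For $i\in\mathbb Z$ and $1\le j\le P$, put $\theta_i=2^{2-P}i\pi$ and

$$w(iP+j)=\cos(2^{j-1}\theta_i),\qquad y(iP+j)=\prod_{l=1}^{j-1}\frac{1+w(iP+l)}2.$$

We have $u(iP)=\cos\theta_i$, and $w=1$ on $P\mathbb Z$. Considering the cases $c(n)=0$ and $c(n)=1$ separately, we find

$$w(n+1)=2w(n)^2-1+c(n)(u(n)-1),$$

$$y(n+1)=\tfrac12y(n)(1+w(n))+c(n)(1-y(n)).$$

The last coordinate is defined by $c'(n+1)=c(n)y(n)$. All these recurrences have degree at most two.

If $2^{P-1}$ divides $i$, then $y(iP+P)=1$. Otherwise $i$ is an odd multiple of $2^s$ with $0\le s\le P-2$, and the factor with $l=P-1-s$ vanishes. Hence $c'$ is the indicator of $P+1+P_{r+1}\mathbb Z$. Q.E.D.

## 3. Results

Throughout this section, $N,d\ge2$ and $k=N\binom{N+d}d$. The invariant counterpart of Theorem 2.2 is as follows.

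**Theorem 3.1.** There is an absolute integer constant $c_0\ge4$ such that, with

$$m=\operatorname{tow}(2k+3)+1,\qquad C=\operatorname{tow}(2k+c_0),$$

the following holds. Let $\dim X=\dim Y=N$, let $F$ be a polynomial map of degree at most $d$, and assume $(A_\varphi)$ for some $\varphi\ge0$. Then, for every seminorm $p$ on $Y$,

$$\frac{p(F(x_{n+m}))}{\omega_{n+m}}\le C\max_{0\le j<m}\frac{p(F(x_{n+j}))}{\omega_{n+j}},\quad n\ge0.\tag{3.1}$$

*Proof.* We rescale the equation at each iterate, so that all the Newton sequences in question become orbits of a single rational map. A relation with bounded coefficients is then read off from a chain of ideals, as is done in [8] for differential equations.

(a) *Rescaling.* Identify $X$ with $\mathbb R^N$ by an Auerbach basis, so that $\max|u_i|\le\|u\|\le\sum|u_i|$. For $j\ge1$ put $v_j=(x_{j+1}-x_j)/\eta_j$, and define $H_j$ by

$$F(x_j+\eta_ju)=\eta_jF'(x_j)\{u-v_j+h_jH_j(u)\}.\tag{3.2}$$

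Then $H_j$ is a polynomial map with terms of degrees $2,\dots,d$ only. By Theorem 2.1, $\|v_j\|\le1$, and $x_j+\eta_ju\in\bar S$ whenever $\|u\|\le1$. For such $u$,

$$\|H_j'(u)\|=h_j^{-1}\|F'(x_j)^{-1}(F'(x_j+\eta_ju)-F'(x_j))\|\le h_j^{-1}B_jK\eta_j\|u\|=\|u\|.$$

The components of $H_j$ are therefore bounded by $1/2$ on the cube $\max|u_i|\le1/N$. Lagrange interpolation on a grid in this cube bounds their coefficients in terms of $N$ and $d$. Furthermore,

$$W_j=F'(x_j)^{-1}F'(x_{j+1})=I+h_jH_j'(v_j)\quad\text{satisfies}\quad\|W_j-I\|\le\tfrac12.\tag{3.3}$$

Fix $n\ge1$ and $y^*\in Y^*\setminus\{0\}$. Put $\ell_j=B_jy^*F'(x_j)$, and scale $y^*$ so that $\|\ell_n\|=1$. From (3.2),

$$y^*F(x_j)=-\eta\,\omega_j\,\ell_j(v_j).\tag{3.4}$$

(b) *The rational map.* Regard $\zeta_j=(h_j,v_j,H_j,\ell_j)$ as a point with $k+1+N-N^2\le k-1$ real coordinates. Substitute $v_j+\lambda_ju$ for $u$ in (3.2), expand by Taylor's formula, and compare with (3.2) for $j+1$. This gives $\zeta_{j+1}=\Phi(\zeta_j)$, where $\Phi(h,v,H,\ell)=(h^+,v^+,H^+,\ell^+)$ is defined by

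$$\lambda=\frac h{2(1-h)},\qquad W=I+hH'(v),$$

$$h^+=2\lambda^2,\qquad v^+=-2(1-h)W^{-1}H(v),\qquad\ell^+=\frac{\ell W}{1-h},$$

$$H^+(u)=(1-h)W^{-1}\sum_{r=2}^d\frac{\lambda^{r-2}}{r!}H^{(r)}(v)u^r.$$

The map $\Phi$ depends only on $N$ and $d$. Note that it contains no division by $h$.

Put $q=2^d(1-h)^d\det W$. The entries of $W$ have degree at most $d+1$ in $\zeta$. Hence $q$ and $q\Phi$ are polynomials with integer coefficients, of degree at most $(N+2)(d+1)\le k$. By (3.3) and $h_j\le1/2$,

$$2^{-N}\le|q(\zeta_j)|\le2^{d+N}.\tag{3.5}$$

(c) *The relation.* Define the homogeneous polynomials

$$T(\tau,\zeta)=\tau^k\big(q(\zeta/\tau),\ (q\Phi)(\zeta/\tau)\big),\qquad g(\tau,\zeta)=\ell(v).$$

Then $T^j(1,\zeta_n)=\gamma_j\,(1,\zeta_{n+j})$, where $\gamma_0=1$ and $\gamma_{j+1}=\gamma_j^kq(\zeta_{n+j})$.

Let $m_0=m-1$. Lemma 2.1, with dummy variables added if necessary, gives $g_{m_0}=\sum_{j<m_0}a_jg_j$ with polynomials $a_j$ depending only on $N$ and $d$. Evaluating at $(1,\zeta_n)$ and using (3.4), we obtain

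$$\frac{y^*F(x_{n+m_0})}{\omega_{n+m_0}}=\sum_{j<m_0}a_j(1,\zeta_n)\Big(\frac{\gamma_j}{\gamma_{m_0}}\Big)^2\,\frac{y^*F(x_{n+j})}{\omega_{n+j}}.\tag{3.6}$$

By (a) and (3.5), the sum of the moduli of the coefficients is bounded in terms of $N$ and $d$.

(d) *The constant.* Call a number moderate if it is at most $\operatorname{tow}(2k+c)$ with an absolute constant $c$. This property is preserved by a fixed number of sums, products and exponentiations. The moduli of the coordinates of $\zeta_n$, and the numbers $|\gamma_j|^{\pm1}$ for $j\le m_0$, are moderate. So are the degrees and the moduli of the integer coefficients of $g_0,\dots,g_{m_0}$.

If $\Delta$ bounds these degrees, Hermann's theorem [6], [7; Appendix] allows us to take $\deg a_j\le\Delta+(m_0\Delta)^{2^k}$. The coefficients of the $a_j$ then solve a consistent integer linear system of moderate size with moderate entries. Cramer's rule provides a moderate solution. Thus the bound in (c) is at most $C$ for a suitable $c_0$.

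Applying (3.6) with $n+1$ in place of $n$ gives (3.1) for $p=|y^*|$ and all $n\ge0$. The Hahn-Banach theorem extends it to all $p$. Q.E.D.

**Corollary 3.1.1.** Under the assumptions of Theorem 3.1,

$$p(F(x_n))\le Ce^{-2^{n-1}\varphi}\max_{1\le j\le m}p(F(x_{n-j})),\quad n\ge m.\tag{3.7}$$

In particular, $M(N,d,\varphi)\le\log_2^+(1/\varphi)+C$ for $\varphi>0$.

*Proof.* The inequality (3.7) follows from (3.1) and (2.2). Its factor is at most $1/4$ when $2^{n-1}\varphi\ge\ln4C$. Hence the delay is at most $\max\{m,\ 2+\log_2(\varphi^{-1}\ln4C)\}$. Both $m$ and $2+\log_2\ln4C$ are at most $C$. Q.E.D.

**Remark 3.1.** By the separation theorem, (3.1) is equivalent to a recurrence

$$\frac{F(x_{n+m})}{\omega_{n+m}}=\sum_{j<m}c_{nj}\frac{F(x_{n+j})}{\omega_{n+j}},\qquad c_{nj}\in\mathbb R,\qquad\sum_{j<m}|c_{nj}|\le C,$$

in which no norm on $Y$ appears.

**Remark 3.2.** The estimates (3.1) and (3.7) hold for continuous seminorms in arbitrary Banach spaces, provided that $F$ is a continuous polynomial operator of degree at most $d$ which differs from an affine map by a map into an $N$-dimensional subspace $Y_0$. Indeed, put $X_0=F'(x_0)^{-1}Y_0$. The operator $G=F'(x_0)^{-1}F$ sends $x_1+X_0$ into $X_0$, and $G'(x_j)X_0=X_0$. Hence $x_j\in x_1+X_0$ for $j\ge1$, and the proof can be carried out in $X_0$. The case where $\ell_n$ vanishes on $X_0$ is trivial.

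We turn to the lower bounds.

**Theorem 3.2.**

(i) $M(2,2,\varphi)\ge\log_2(1/\varphi)$ for $\varphi>0$, and $M(2,2,0)=\infty$.

(ii) $M(10r+4,2,\varphi)\ge P_r-1\ge\operatorname{tow}(r+1)-1$ for all $r\ge0$ and $\varphi\ge0$.

*Proof.* (i) Let $M\ge1$ be an integer with $\psi=2^{-M}>\varphi$. It suffices to find a sequence whose delay exceeds $M$. Put

$$a=\tanh^2\frac\psi2,\qquad b=a-\tanh^2\frac\varphi2>0.$$

On $\mathbb R^2$ with the norm $|s|+|t|$, consider

$$F(s,t)=\Big(\frac{s^2-a}2,\ st-\frac b2\Big),\qquad x_0=(1,0).\tag{3.8}$$

Then $F'(x_0)=I$, $K=1$ and $\eta=(1-a+b)/2=1/(1+\cosh\varphi)$. Thus $(A_\varphi)$ holds.

The iterates $x_n=(s_n,t_n)$ satisfy

$$s_ns_{n+1}=\frac{s_n^2+a}2,\qquad t_ns_{n+1}+s_nt_{n+1}=s_nt_n+\frac b2.$$

The first equation gives $s_n=\sqrt a\coth u_n$, where $u_n=2^{n-1}\psi$. Comparing the second with the derivative of the first, we get $t_n=b\,ds_n/da$. Consequently

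$$F_1(x_n)=\frac a{2\sinh^2u_n},\qquad F_2(x_n)=b\,\frac d{da}F_1(x_n).$$

Since $da/d\psi=2a/\sinh\psi$, we obtain

$$F_2(x_n)=-\frac b2r_n,\qquad r_n=\frac{(\psi^{-1}\sinh\psi)\,u_n\coth u_n-1}{\sinh^2u_n}.$$

Now $1\le\psi^{-1}\sinh\psi\le(2u_n)^{-1}\sinh2u_n$, and $u\cosh u-\sinh u\ge u^3/3$ for $u\ge0$. Therefore

$$\frac13\Big(\frac{u_n}{\sinh u_n}\Big)^3\le r_n\le1.\tag{3.9}$$

For $n\le M$ we have $u_n\le1/2$, and the left side exceeds $0.29$. Hence (2.4) fails for $n=0$ and $p(y)=|y_2|$.

(ii) The second inequality follows from $P_{r+1}\ge2^{P_r}$. For the first we may assume $r\ge1$. Let $\Gamma$ and $z(n)$ be the map and the orbit of Lemma 2.3, shifted so that

$$c(0)=\dots=c(P_r-2)=0,\qquad c(P_r-1)=1.$$

Put $Q(\tau,z)=(\tau^2,\tau^2\Gamma(z/\tau))$ on $\mathbb R^{5r+2}$, and $a_n=\varepsilon^{2^n}(1,z(n))$ with $\varepsilon>0$. Then $a_{n+1}=Q(a_n)$.

Take $F$ and $x_0$ from Lemma 2.2, with the Euclidean norm. As $\varepsilon\to0$ we have $F'(x_0)\to I$ and $\eta\to0$, while $F''$ is constant. Hence $(A_\varphi)$ holds for small $\varepsilon$.

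Let $y^*(a,b)$ be the sum of the last coordinates of $a$ and $b$. Then

$$y^*F(x_n)=\varepsilon^{2^n}c(n)+\varepsilon^{2^{n+1}}c(n+1).$$

This vanishes for $0\le n\le P_r-3$, but not for $n=P_r-2$. Thus (2.4) fails for $M=P_r-2$. Q.E.D.

Corollary 3.1.1 and Theorem 3.2 prove (1.1).

**Remark 3.3.** The last example also shows that, for $N=10r+4$, (3.1) cannot hold with $m<P_r-1$, whatever the constant $C$. Hence no fixed number of exponentials in $N$ can replace the tower in Theorem 3.1. For $N=34$ we have $P_3=2^{36}$.

For two quadratic equations the recurrence of Remark 3.1 can be written down.

**Theorem 3.3.** Let $N=d=2$ and assume $(A_\varphi)$. Then, for every seminorm $p$ and every $n\ge0$,

$$p(F(x_{n+2}))\le(3\lambda_n^2+8\lambda_n^3)\,p(F(x_{n+1}))+4\lambda_n^3\,p(F(x_n)).\tag{3.10}$$

Consequently,

$$\log_2\frac1\varphi\le M(2,2,\varphi)<\log_2\frac1\varphi+4,\qquad0<\varphi\le1.$$

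*Proof.* Put $G=F'(x_{n+1})^{-1}F$ and $s=x_{n+1}-x_n$. Define a commutative product on $X$ by $u\cdot w=\frac12G''(u,w)$, and write $u^2=u\cdot u$. Taylor's formula and (2.1) give

$$G(x_{n+1})=s^2,\qquad G(x_{n+2})=(s^2)^2,\qquad G(x_n)=2s^2-s.$$

Let $U$ and $V$ be multiplication by $s$ and by $s^2$. Since $\|G''\|\le KB_{n+1}$ and $\frac12KB_{n+1}\eta_n=\lambda_n$, we have $\|U\|\le\lambda_n$ and $\|V\|\le\lambda_n^2$.

The Cayley-Hamilton identity and its polarization read

$$U^2=(\operatorname{tr}U)U-(\det U)I,\qquad UV+VU=(\operatorname{tr}U)V+(\operatorname{tr}V)U-\delta I,$$

where $\delta=\frac12\{\det(U+V)-\det(U-V)\}$. This expression is bilinear in $U,V$, and has modulus at most $4$ for operators of norm at most one. Hence $|\delta|\le4\lambda_n^3$.

Apply the first identity to $s^2$ and the second to $s$. Since $Us=s^2$ and $Vs=Us^2$, subtraction gives $(s^2)^2=(\operatorname{tr}V+\det U)s^2-\delta s$. In other words,

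$$F(x_{n+2})=(\operatorname{tr}V+\det U-2\delta)F(x_{n+1})+\delta F(x_n),$$

which proves (3.10).

If $2^n\varphi\ge2$, then $\lambda_n<1/7$, and the coefficients in (3.10) have sum less than $1/4$. So the delay is at most $\lceil\log_2(2/\varphi)\rceil+2$. The lower bound is Theorem 3.2 (i). Q.E.D.

## 4. Observation

Near the critical value $\varphi=0$, Ostrowski's estimate can even be reversed. Add to (3.8) an unknown $w$, with $w_0=0$, and the component $F_3=w+t^2/2$. With the norm $|s|+|t|+|w|$, the constants $K$ and $\eta$ are unchanged. For $n\ge1$, $F(x_n)$ is the quadratic part of $F$ evaluated at $x_n-x_{n-1}$, so that

$$F_3(x_n)=\frac{F_2(x_n)^2}{4F_1(x_n)}.$$

Since $F_1(x_{n+1})\le F_1(x_n)/4$, (3.9) gives

$$F_3(x_n)\ge4^{n-3}F_3(x_1)>0,\qquad1\le n\le M.$$

Thus a suitably scaled residual grows at least like $4^n$ for about $\log_2(1/\varphi)$ steps, although all the error bounds of [10] hold.

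The restriction on the degree is necessary even in the plane. Let $s_n$ be the Newton iterates for $s^2=1$, starting from $s_0=1+1/(1+\cosh\varphi)$. Put

$$F(s,t)=\Big(s^2-1,\ t-\varepsilon\prod_{j=0}^{M-1}(s-s_j)^2\Big),\qquad x_0=(s_0,0).$$

For small $\varepsilon>0$, $(A_\varphi)$ holds in the maximum norm. We have $x_j=(s_j,0)$ for $j\le M$, so $F_2(x_j)$ vanishes for $j<M$ and not for $j=M$. Hence $M(2,d,\varphi)>\lfloor d/2\rfloor$.

All these statements concern exact arithmetic and the worst scaling. By (2.3), a long delay with fixed $\varphi>0$ can be observed only in a norm for which $F'(x_0)$ is extremely ill-conditioned.

Finally, (1.1) determines the dependence on $\varphi$ up to an additive constant depending on $N$ and $d$, but the heights of its two towers do not match. For quadratic equations they are of order $N$ and $N^3$. We have not determined the true height.
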